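\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Constrained Misspecified Batch Learning:\\ A Biharmonic Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies batch learning with log-loss when the source may lie outside the hypothesis class $\Theta$ and the learner must be a Bayesian mixture over $\Theta$. Expansions at a fixed source suggest a minimax regret of order $1/n$ for smooth models. We show that the rate is instead governed by the global geometry of the class. For every compact class of positive distributions on a finite alphabet, we give a necessary and sufficient condition for some sequence of priors to beat the rate $n^{-1/2}$. It is a sign condition on the bi-Laplacian of the local profiles of the divergence to $\Theta$. With at most two parameters, or at most four letters, there is a dichotomy: the regret is of order $1/n$ if the geometric mean of any two hypotheses is dominated by a hypothesis, and of order $n^{-1/2}$ otherwise. Both limits are sharp. On five letters there is a three-parameter class that violates the domination property, on which every plug-in learner needs $n^{-1/2}$ while a mixture attains $1/n$.
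\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{niversal} prediction compares a learner with the best member of a hypothesis class $\Theta$, in the worst case over a set $\Phi$ of sources \cite{MF}. In the \textit{well-specified setting} the two sets coincide, and a Bayesian mixture over $\Theta$ is optimal both online and in batch \cite{MF,FF}. In the \textit{misspecified setting} $\Phi$ is larger, and the optimal learner mixes over $\Phi$ \cite{TB,FP,VF}. A practitioner, however, places a prior on the model and not on all the ways in which it might be wrong.

Vituri and Feder \cite{VF} formalized this restriction as the \textit{constrained misspecified setting} and asked what it costs. For a smooth $d$-parameter model and all i.i.d.\ sources, their Theorem~15 gives, under regularity assumptions, the batch regret $d/(2n)+O(n^{-2})$, attained by Jeffreys' prior. The constraint would then be free to first order. Their derivation expands around the projection of a fixed source onto $\Theta$. The worst source, however, depends on $n$, and it can approach a source with several projections.

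The main contribution of this paper is to determine, class by class, when such sources defeat every prior. The rate $n^{-1/2}$ is always attainable. We prove that it can be beaten if and only if every local profile $H$ of the class, a rescaled limit of $-D(\cdot\|\Theta)$, satisfies
\[
\Delta^2H\le 0 .
\]
The converse holds for arbitrary priors, including those that depend on $n$ and have exponentially uneven weights. It rests on a rigidity property: a prior that beats $n^{-1/2}$ must have the same local limit as a flat prior.

A second contribution is to turn this criterion into rates. For models with at most two parameters, and for all classes on at most four letters, the regret is of order either $1/n$ or $n^{-1/2}$, and an elementary convexity property decides which. In particular, the expansion of \cite{VF} cannot hold uniformly in the source even for some analytic one-parameter families on three letters. In higher dimension there are exceptional classes, on which mixing compensates for the ambiguity of the projection.

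The closest earlier work is that of Nagayasu and Watanabe \cite{NW}. They found a term of order $\sqrt n$ in the free energy of a fixed prior at a fixed source with finitely many projections. At such a source the tie \emph{helps} the mixture. The harm studied here occurs at nearby sources. Non-unique projections are known to slow down learners that output a member of the class \cite{LBW,Men,vE}, but those arguments do not cover mixtures, and Theorem~\ref{thm:sphere} shows that their conclusion can fail for mixtures. Exponential weights have been analyzed as a function of the temperature, in the worst case over classes, in \cite{Cat,LM,HRW}. Other failures of misspecified Bayesian methods appear in \cite{GvO,Rya}. Finally, superharmonicity and a critical dimension are familiar from shrinkage estimation and prediction \cite{Brown,Stein,Kom,GLX}. There the superharmonic function is derived from the prior. Here it is determined by the class alone.

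Section~II defines the problem. Section~III presents the general criterion, and Section~IV derives the rates. Section~V summarizes, and the Appendix contains the proofs.

\section{Formal Problem Definition}

\subsection{Constrained Misspecified Batch Setting}

Let $\mathcal S$ be the set of strictly positive distributions on $k$ letters, and let $m=k-1$. The hypothesis class is an arbitrary compact set $\Theta\subset\mathcal S$ with at least two elements. A set of sources $\Phi$ is \emph{admissible} if it is compact and $\Theta\subseteq\Phi\subset\mathcal S$. Logarithms are natural.

A prior $\pi$ on $\Theta$ defines $Q_\pi(y^n)=\int\prod_{t\le n}q(y_t)\,d\pi(q)$. For data drawn i.i.d.\ from $P$, the regret and the constrained minimax regret of \cite{VF} are
\[
R_n(P,\pi)=\max_{q\in\Theta}\E_P\log\frac{q(Y_{n+1})}{Q_\pi(Y_{n+1}|Y^n)},
\qquad
R^*_{b,n}(\Theta,\Phi)=\inf_\pi\sup_{P\in\Phi}R_n(P,\pi).
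\]
The prior is chosen separately for each $n$. Without the constraint, the add-one rule has regret at most $m/(n+1)$, so any slower rate is due to the constraint. Constants hidden in $\asymp$ and $O(\cdot)$ may depend on $\Theta$ and $\Phi$.

\subsection{Projections, Profiles and Flat Priors}

Let $L=\{\log q:q\in\Theta\}\subset\R^k$ and $h(w)=\max_{\ell\in L}\ip w\ell$, so that
\[
D(P\|\Theta)\equiv\min_{q\in\Theta}D(P\|q)=\ip P{\log P}-h(P).
\]
The minimizers are the \emph{projections} of $P$, and $K_P$ denotes their set.

Given $P\in\mathcal S$, fix a $k\times m$ matrix $J$ with $JJ^\top=\operatorname{diag}(P)-PP^\top$. In the coordinates $x\mapsto P+Jx$, the Fisher information at $P$ is the identity. A \emph{profile} of $\Theta$ at $P$ is a locally uniform limit $H:\R^m\to\R$ of
\begin{equation}\label{eq:Hn}
H_n(x)=\sqrt n\left[h\left(P_n+Jx/\sqrt n\right)-h(P_n)\right]
\end{equation}
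along some subsequence of $n$ and some sources $P_n\to P$. Profiles are convex and Lipschitz. Up to linear terms, they are the rescaled limits of $-D(\cdot\|\Theta)$. The choice $P_n=P$ gives the support function
\begin{equation}\label{eq:hK}
h_K(x)=\max_{\xi\in K}\ip x\xi,\qquad K=\{J^\top\log q:q\in K_P\}.
\end{equation}
If $P$ has a single projection, its only profile is linear.

A sequence of priors $\pi_n$ is \emph{flat} if its online individual-sequence regret is $o(\sqrt n)$, that is,
\[
\max_{y^n}\max_{q\in\Theta}\log\frac{\prod_{t\le n}q(y_t)}{Q_{\pi_n}(y^n)}=o(\sqrt n).
\]
The uniform prior on a minimal $1/n$-net of $L$ has online regret $O(\log n)$, so flat priors always exist. Any fixed prior that gives mass at least $cr^a$ to each ball of radius $r\le1$ centered in $\Theta$ is also flat. This includes Jeffreys' prior on a regular compact model.

\section{General Analysis of the Constrained Batch Setting}

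Our main result is the following criterion. Here $\Delta$ is the Laplacian on $\R^m$, and derivatives are taken in the sense of distributions.

\begin{thm}\label{thm:main}
Every flat sequence of priors has regret at most $O(n^{-1/2})$, uniformly over all i.i.d.\ sources. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $R^*_{b,n}(\Theta,\Phi)=o(n^{-1/2})$ for every admissible $\Phi$.
\item[(b)] $\sup_{P\in\Phi}R_n(P,\pi_n)=o(n^{-1/2})$ for every admissible $\Phi$ and every flat sequence $\pi_n$.
\item[(c)] Every profile $H$ of $\Theta$, at every $P\in\mathcal S$, satisfies $\Delta^2H\le0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The equivalence of (a) and (b) gives a precise sense in which Jeffreys' prior cannot be improved: if it does not beat $n^{-1/2}$, then no prior does.

To see where a fourth-order operator comes from, let $G$ be a standard Gaussian vector in $\R^m$ and let $u_s(\mu)=\E H(\mu+\sqrt s\,G)$. Consider a flat prior and the source with local coordinate $\mu$, and measure losses in units of $n^{-1/2}$. A hypothesis drawn from the posterior loses $H-u_1+\Delta u_1$. Mixing over the posterior recovers $\frac12\Delta u_1$, apart from a lattice effect at the kinks of $H$. Since $\partial_su_s=\frac12\Delta u_s$, integration by parts shows that the balance is the case $\tau=1$ of
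\begin{equation}\label{eq:bi}
H-u_\tau+\frac\tau2\Delta u_\tau=\frac14\int_0^\tau s\,\Delta^2u_s\,ds .
\end{equation}
For $H=h_K$ and $\mu=0$, this equals $-\frac12\E h_K(G)$, the favorable term found in \cite{NW}. Theorem~\ref{thm:main} requires the favorable sign at every $\mu$.

\section{Rates of the Constrained Batch Regret}

\subsection{Classes with Unique Projections}

Call $\Theta$ \emph{root-convex} if for all $p,q\in\Theta$ there is $r\in\Theta$ such that
\[
r(y)\ge\sqrt{p(y)q(y)}\qquad\text{for every letter }y.
\]
Convex classes are root-convex, and so are exponential families with a convex set of natural parameters.

\begin{thm}\label{thm:fast}
The class $\Theta$ is root-convex if and only if every $P\in\mathcal S$ has exactly one projection. In that case $R^*_{b,n}(\Theta,\Phi)\asymp1/n$ for every admissible $\Phi$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

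The first assertion is an analogue of the Bunt--Motzkin theorem on nearest points. See \cite{BWYY} for related results on Bregman divergences.

\subsection{Classes with Multiple Projections}

Condition (c) says that the nonnegative measure $\Delta H$ is a superharmonic function. In low dimension this is very restrictive.

\begin{thm}\label{thm:slow}
Let $\Phi$ be admissible. Suppose that some $P$ in its interior has more than one projection, and that $K_P$ has zero three-dimensional Hausdorff measure. Then $R^*_{b,n}(\Theta,\Phi)\asymp n^{-1/2}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

\begin{cor}\label{cor:dich}
Suppose that $k\le4$, or that $\Theta$ is a Lipschitz image of a compact subset of $\R^2$. Then, for all sufficiently large admissible $\Phi$,
\[
R^*_{b,n}(\Theta,\Phi)\asymp
\begin{cases}
1/n,&\text{if $\Theta$ is root-convex},\\
1/\sqrt n,&\text{otherwise}.
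\end{cases}
\]
\end{cor}
\begin{IEEEproof}
The set $K_P$ lies in $\Theta$ and in a level set of $D(P\|\cdot)$, which is a point or a smooth surface of dimension $k-2$. Under either assumption its three-dimensional measure is zero. Apply Theorems~\ref{thm:fast} and~\ref{thm:slow}.
\end{IEEEproof}

\emph{Curved Exponential Family Example:}
Let $q_\theta\propto(e^\theta,e^{-\theta},e^{\theta^2})$ with $\theta\in[-2,2]$. This family is analytic and identifiable, with positive Fisher information. Under $P=(\frac18,\frac18,\frac34)$, the expected log-likelihood is even in $\theta$ and equals $-\log3+\theta^2/12+O(\theta^4)$ near zero. Hence $P$ has at least two projections. The constrained regret over all i.i.d.\ sources is therefore of order $n^{-1/2}$, while the unconstrained regret is at most $2/(n+1)$.

The next theorem gives two tests that apply in any dimension.

\begin{thm}\label{thm:modes}
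\begin{enumerate}
\item[(a)] Suppose that for some $P\in\mathcal S$ the function $q\mapsto D(P\|q)$ has a local minimum on $\Theta$ that is not global. Then $R^*_{b,n}(\Theta,\Phi)\asymp n^{-1/2}$ for all sufficiently large admissible $\Phi$.
\item[(b)] On an arbitrary alphabet, let $p_\theta(y)$ be positive densities, continuous in a parameter that ranges over a compact set. Suppose that for some finite sample the maximum likelihood estimates give finitely many, and at least two, distinct vectors of density values at the sample points. Then $\liminf\sqrt n\,R^*_{b,n}>0$ when $\Phi$ consists of all i.i.d.\ sources.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

Part (a) covers every disconnected class, and thus every finite one. Part (b) covers the Cauchy location model on $[-2,2]$. Indeed, the likelihood of the sample $\{-\sqrt2,\sqrt2\}$ is proportional to $1/((\theta^2-1)^2+8)$, whose maximizers are $\pm1$.

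\subsection{An Exceptional Class}

Neither limit in Corollary~\ref{cor:dich} can be raised. The reason is the identity
\begin{equation}\label{eq:norm}
\Delta^2|x|=-(m-1)(m-3)|x|^{-3},\qquad x\in\R^m\setminus\{0\},
\end{equation}
whose right-hand side is strictly negative for $m\ge4$.

\begin{thm}\label{thm:sphere}
Let $k\ge5$, let $U$ be the uniform distribution, and let $\Theta=\{q:D(U\|q)=\epsilon\}$ with $\epsilon>0$ sufficiently small. Then $R^*_{b,n}(\Theta,\Phi)\asymp1/n$ for every admissible $\Phi$. If $U$ is interior to $\Phi$, every learner whose prediction is a member of $\Theta$ has worst-case regret at least $cn^{-1/2}$ for large $n$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

Every hypothesis in this class is a projection of $U$, so the class is not root-convex. For $k=5$ it has three parameters. For $k\le4$ the same class has regret of order $n^{-1/2}$, by Corollary~\ref{cor:dich}.

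\section{Summary}

We characterized the classes on a finite alphabet for which a Bayesian mixture can beat the batch regret $n^{-1/2}$ under misspecification. The answer depends only on the geometry of the class, and if any prior succeeds then every flat prior does. In low dimension the regret is of order $1/n$ for root-convex classes and $n^{-1/2}$ for all others. From three parameters and five letters on, there are further classes with regret of order $1/n$.

Our fast rates are uniform over sources bounded away from the boundary of the simplex, while the slow rates also hold over all i.i.d.\ sources. We have not determined the leading constants, nor the exact rate of a general class that satisfies the criterion without being root-convex.

\appendix

\subsection{Local Analysis}\label{app:local}

We regard priors as measures on $L$. Let $\psi(w)=\log\int e^{\ip w\ell}d\pi(\ell)$. Let $\rho_w$ be the probability measure proportional to $e^{\ip w\ell}d\pi$, with variance $\Var_w$ and covariance $\Cov_w$. If $N$ is the count vector of $Y^n$ and $Y=Y_{n+1}$, then $\rho_N$ is the posterior and $\log Q_\pi(Y|Y^n)=\psi(N+e_Y)-\psi(N)$. For a source $P'$ put $d_{P'}(\ell)=h(P')-\ip{P'}\ell$, which is nonnegative on $L$. Taylor's formula gives
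\begin{equation}\label{eq:split}
R_n(P',\pi)=A_n-M_n,\qquad
A_n=\E\int d_{P'}\,d\rho_N,\qquad
M_n=\E\int_0^1(1-t)\Var_{N+te_Y}(\ell_Y)\,dt\ge0 .
\end{equation}

\emph{Convex functions:}
For a Lipschitz convex function $F$ on $\R^m$, let $F^*$ be its conjugate, $\dom F^*=\{F^*<\infty\}$, $F_\infty(x)=\lim_{s\to\infty}F(sx)/s$, and $\omega_F(x)=\operatorname{diam}\partial F(x)$. We use the following standard facts \cite{Roc}. The function $F$ is differentiable almost everywhere, and $\omega_F$ is upper semicontinuous. If $F_j\to F$ and $x_j\to x$, then all limit points of subgradients of $F_j$ at $x_j$ lie in $\partial F(x)$, and the nonnegative measures $\Delta F_j$ converge vaguely to $\Delta F$. By the divergence theorem,
\begin{equation}\label{eq:ball}
\Delta F(B(x,r))\le Cr^{m-1},
\end{equation}
where $C$ depends only on $m$ and the Lipschitz constant. We write $\gamma_{z,s}$ for the density of $\mathcal N(z,s^2I)$, and $\gamma_z=\gamma_{z,1}$.

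\emph{The local setting:}
Fix $P_n\to P\in\mathcal S$ and priors $\pi_n$, with associated functions $\psi_n$. Write $\xi=J^\top\ell$ and
\[
f_n(x)=n^{-1/2}\left[\psi_n(nP_n+\sqrt n\,Jx)-\psi_n(nP_n)\right].
\]
For $w=nP_n+\sqrt n\,Jx$ we have $\nabla f_n(x)=\int\xi\,d\rho_w$ and $\Delta f_n(x)=\sqrt n\tr\Cov_w(\xi)$. The functions $f_n$ and $H_n$ are convex, uniformly Lipschitz and zero at the origin. We work along a subsequence on which they converge locally uniformly, to $f$ and $H$.

For fixed $\mu\in\R^m$ the source is $P'=P_n+J\mu/\sqrt n$. Define $X_n$ by $N=nP_n+\sqrt n\,JX_n$. It converges in law to $X=\mu+G$, and it lives on a shifted lattice whose cells have diameter $O(n^{-1/2})$ and some volume $v_n$. Let $g_n$ be the Gaussian density with the mean $\mu$ and the covariance of $X_n$. The multinomial local limit theorem states that, for $x'$ in the cell of a lattice point $x$,
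\begin{equation}\label{eq:llt}
\left|v_n^{-1}\Pr(X_n=x)-g_n(x')\right|\le Cn^{-1/2}e^{-c|x'-\mu|^2},
\end{equation}
uniformly over sources in a compact subset of $\mathcal S$. This follows from Stirling's formula for $|x-\mu|\le n^{1/6}$, and from Hoeffding's inequality otherwise. Finally, define
\[
\mathcal A(\mu)=\E\left[H(\mu)-\ip\mu{\nabla f(X)}+H^*(\nabla f(X))\right]\in[0,\infty].
\]

The first lemma holds for any compact $L\subset\R^k$, whether or not its elements are normalized. Its second part uses a leave-one-out comparison in the spirit of \cite{Cat}.

\begin{lem}\label{lem:edge}
For every $\mu$, $\liminf\sqrt n\,A_n\ge\mathcal A(\mu)$. If $H$ is the support function of a nondegenerate segment, then $\liminf\sqrt n\,R_n(P',\pi_n)>0$ for some $\mu$.
\end{lem}
\begin{IEEEproof}
By the definition of $h$, for all $x$ and $\ell\in L$,
\[
\sqrt n\,d_{P'}(\ell)\ge H_n(\mu)-H_n(x)+\ip{x-\mu}\xi .
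\]
Couple the variables so that $X_n\to X$ almost surely. Then $\nabla f_n(X_n)\to\nabla f(X)$ almost surely. Integrate the inequality against $\rho_N$, take the lower limit, and maximize over $x$. Fatou's lemma gives the first claim.

Let $\Lambda(t)=\psi_n(N+te_Y)$, and let $B$ bound the range of each coordinate on $L$. Then $|\Lambda'''|\le B\Lambda''$, so $\int_0^1t\Lambda''\ge\kappa\int_0^1\Lambda''$ with $\kappa=e^{-B}/2$. Hence
\[
\Lambda(1)-\Lambda(0)\le\kappa\Lambda'(0)+(1-\kappa)\Lambda'(1).
\]
We have $\E\Lambda'(0)=h(P')-A_n$. By exchangeability, $\E\Lambda'(1)=\E\ip{\hat P_{n+1}}{\nabla\psi_n(N+e_Y)}\le\E h(\hat P_{n+1})$, where $\hat P_{n+1}$ is the empirical distribution of $Y^{n+1}$. Since $\E h(\hat P_{n+1})\ge h(P')$, we get $R_n\ge\kappa A_n-[\E h(\hat P_{n+1})-h(P')]$. The central limit theorem now yields
\begin{equation}\label{eq:crude}
\liminf\sqrt n\,R_n\ge\kappa\mathcal A(\mu)-[\E H(\mu+G)-H(\mu)].
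\end{equation}

Let the segment be $[\xi_0,\xi_0+\delta v]$ with $|v|=1$, and take $\mu=\pm zv$ with $z>0$. Put $p=\Pr(G_1>z)$. For both signs the bracket in \eqref{eq:crude} equals $\delta\E(G_1-z)_+\le\delta p/z$. Unless $\mathcal A$ is infinite, $\nabla f=\xi_0+\lambda\delta v$ almost everywhere for some function $0\le\lambda\le1$. By the Neyman--Pearson lemma,
\[
\mathcal A(zv)+\mathcal A(-zv)=\delta z\,\E\left[1-\lambda(zv+G)+\lambda(-zv+G)\right]\ge2\delta zp .
\]
For one of the signs, \eqref{eq:crude} is thus at least $\delta p(\kappa z-1/z)$. This is positive for large $z$.
\end{IEEEproof}

We now use normalization. Each $\xi\in\R^m$ determines a unique log-probability vector $\ell(\xi)$ with $J^\top\ell(\xi)=\xi$, and this map is Lipschitz. The function $\varrho(\xi)=h(P)-\ip P{\ell(\xi)}$ is a log-partition function plus an affine term. It is coercive and has a positive definite Hessian. Let
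\[
\mathcal B=\{\varrho\le0\},\qquad\Sigma=\{\varrho=0\}.
\]
Since $\varrho\ge0$ on $J^\top L$, we have $J^\top L\cap\mathcal B=K\subseteq\Sigma$. Wherever $H$ is differentiable, $\nabla H$ is a limit of vectors $J^\top\ell$ with $\ell$ a maximizer in \eqref{eq:Hn}, and so $\nabla H\in K$. It follows that $\dom H^*\subseteq\mathcal B$.

\begin{lem}\label{lem:gain}
Suppose that $\sqrt n\,R_n(P',\pi_n)$ is bounded above for a given $\mu$. Then $\nabla f\in\Sigma\cap\dom H^*$ almost everywhere, and
\[
\limsup\left|\sqrt n\,M_n-\frac12\int\gamma_\mu\,d\Delta f\right|\le C_0\int\omega_f\,\gamma_\mu\,d\Delta f ,
\]
where $C_0$ depends only on $\Theta$ and $P$.
\end{lem}
\begin{IEEEproof}
Let $A_n(x)$ and $M_n(x)$ be the terms of \eqref{eq:split} conditioned on $X_n=x$. Let $w=nP_n+\sqrt n\,Jx$, and let $x'$ be any point in the cell of $x$. Throughout, we write a variance as half the mean squared difference of two independent draws.

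A bounded shift of $w$ changes $\rho_w$ by a density bounded above and below, and $\ell$ is Lipschitz in $\xi$. Hence $\sqrt n\,M_n(x)\le C\Delta f_n(x')$. By \eqref{eq:ball} and \eqref{eq:llt}, $\sqrt n\,M_n$ is bounded, and the contribution of $|X_n|>R$ to it vanishes as $R\to\infty$, uniformly in $n$. By assumption, $\sqrt n\,A_n$ is then bounded as well, so $\mathcal A(\mu)<\infty$ by Lemma~\ref{lem:edge}. Thus $\nabla f\in\dom H^*$ almost everywhere, and $\partial f\subseteq\mathcal B$ everywhere.

Fix $x_0$ and $0<\varepsilon<1$, and let $\Omega=\{\ell\in L:\operatorname{dist}(\xi,\partial f(x_0))\le\varepsilon\}$. By compactness, $L\setminus\Omega$ is covered by finitely many sets $\{\ip v\xi\ge f'(x_0;v)+\varepsilon/2\}$ with $|v|=1$, where $f'(x_0;v)$ is the directional derivative. By Chernoff's bound, each has $\rho_w$-mass at most
\[
\exp\left\{\sqrt n\left[f_n(x+sv)-f_n(x)-sf'(x_0;v)-s\varepsilon/2\right]\right\},\qquad s>0 .
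\]
Taking $s$ small, we find $c>0$ such that $\rho_w(L\setminus\Omega)\le e^{-c\sqrt n}$ for all large $n$ and all $x$ in a neighborhood of $x_0$. In particular, $\Omega$ is nonempty for every $\varepsilon$. So if $f$ is differentiable at $x_0$, then $\nabla f(x_0)\in J^\top L\cap\mathcal B\subseteq\Sigma$.

On $\Omega$ the vector $\ell$ varies by $O(\omega_f(x_0)+\varepsilon)$. A bounded shift of $w$ therefore multiplies each variance by $1+O(\omega_f(x_0)+\varepsilon)$, up to an additive error $O(e^{-c\sqrt n})$. Also, $d_{P'}\le C\varepsilon$ on $\Omega$ for large $n$, because $\partial f(x_0)\subseteq\mathcal B$. Hence $\Var_w(d_{P'})\le C\varepsilon A_n(x)+O(e^{-c\sqrt n})$. Finally, by the definition of $J$,
\[
\sum_yP'(y)\Var_w(\ell_y)=(1+o(1))\tr\Cov_w(\xi)+\Var_w(d_{P'}).
\]
Combining these facts, uniformly for $x$ near $x_0$,
\[
\left|\sqrt n\,M_n(x)-\tfrac12\Delta f_n(x')\right|
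\le C_0(\omega_f(x_0)+\varepsilon)\Delta f_n(x')+C\varepsilon\sqrt n\,A_n(x)+o(1),
\]
with $C_0$ and $C$ independent of $x_0$ and $\varepsilon$.

Let $\bar\omega\ge\omega_f$ be bounded and continuous. After shrinking the neighborhoods, we may replace $\omega_f(x_0)$ by $\bar\omega(x')+\varepsilon$. Cover the ball of radius $R$ by finitely many of them, and average over $X_n$ and $x'$ with a continuous cutoff. Use \eqref{eq:llt} and $\Delta f_n\to\Delta f$. Letting $n\to\infty$, $\varepsilon\to0$, $R\to\infty$ and $\bar\omega\downarrow\omega_f$, in this order, proves the lemma.
\end{IEEEproof}

\subsection{General Criterion Proofs}\label{app:main}

The next lemma is the rigidity property.

\begin{lem}\label{lem:rigid}
Let $f$ and $H$ be Lipschitz convex functions that vanish at the origin and whose gradients lie almost everywhere in $\Sigma'=\Sigma\cap\dom H^*$. Suppose that $\int\omega_{H_\infty}\,d\Delta H_\infty=0$ and that
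\begin{equation}\label{eq:nonpos}
\mathcal A(\mu)\le\int\left(\tfrac12+C_0\omega_f\right)\gamma_\mu\,d\Delta f\qquad\text{for all }\mu .
\end{equation}
Then $f=H$.
\end{lem}
\begin{IEEEproof}
Let $a_z(s)=\E f(z+sG)$, $b_z(s)=\E H(z+sG)$ and $\delta_z(s)=a_z(s)-b_z(s)$. The functions $a_z$ and $b_z$ are even, convex and uniformly Lipschitz. Primes denote derivatives in $s$. Gaussian integration by parts gives
\[
a_z'(s)=\E\ip G{\nabla f(z+sG)}=s\int\gamma_{z,s}\,d\Delta f,\qquad s>0 .
\]

\emph{Step 1: Averaging over sources.}
Let $\sigma\ge1$ and $r=\sqrt{\sigma^2-1}$, so that $0\le\sigma-r\le1/\sigma$. Average \eqref{eq:nonpos} over $\mu\sim\mathcal N(z,r^2I)$. We can then write $X=z+\sigma G$, and $\E[\mu|X]=z+(r^2/\sigma)G$. For any $v\in\R^m$ and $t\in\R$, insert the bound $H^*(\xi)\ge\ip\xi{z+v+tG}-H(z+v+tG)$. Rearranging gives
\begin{equation}\label{eq:avg}
\ip v{\nabla_za_z(\sigma)}+(t-r)a_z'(\sigma)\le b_{z+v}(t)-b_z(r)+\eta_z(\sigma),
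\end{equation}
where
\begin{equation}\label{eq:eta}
\eta_z(\sigma)=\frac{(\sigma-r)^2}{2\sigma}\,a_z'(\sigma)+C_0\int\omega_f\,\gamma_{z,\sigma}\,d\Delta f\le\frac{C_1a_z'(\sigma)}\sigma .
\end{equation}

\emph{Step 2: The error at large scales.}
Take $z=v=0$ and $t=0$ in \eqref{eq:avg}, divide by $r$, and let $r\to\infty$. This gives $\E f_\infty(G)\ge\E H_\infty(G)$. Since $\nabla f\in\dom H^*$, we also have $f_\infty\le H_\infty$. Hence $f^\sigma(x)=f(\sigma x)/\sigma$ converges to $H_\infty$. By scaling,
\[
\sigma\int\omega_f\,\gamma_{z,\sigma}\,d\Delta f=\int\omega_{f^\sigma}\,\gamma_{z/\sigma}\,d\Delta f^\sigma .
\]
Any continuous $\bar\omega>\omega_{H_\infty}$ dominates $\omega_{f^\sigma}$ on a given compact set for large $\sigma$. Vague convergence, the bound \eqref{eq:ball} for the tails, and the assumption on $H_\infty$ therefore give
\begin{equation}\label{eq:small}
\sigma\,\eta_z(\sigma)\to0\qquad\text{when }\sigma\to\infty\text{ and }|z|=O(\sigma).
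\end{equation}

\emph{Step 3: Three consequences of \eqref{eq:avg}.}
The choice $v=0$, $t=r+C_1+1$ gives
\begin{equation}\label{eq:c1}
a_z'(\sigma)\le(C_1+1)\,b_z'(\sigma+C_1+1).
\end{equation}
Next take $t=\sigma$ and $|v|=1$. The Hessian of $z\mapsto b_z(\sigma)$ is $O(1/\sigma)$, so
\begin{equation}\label{eq:c2}
|\nabla_z\delta_z(\sigma)|\le C/\sigma .
\end{equation}
Finally take $v=0$ and $t=r\pm\lambda$, where $0<\lambda\le1$ and $\sigma\ge1/\lambda$. We obtain
\[
b_z'(\sigma-2\lambda)-\eta_z(\sigma)/\lambda\le a_z'(\sigma)\le b_z'(\sigma+2\lambda)+\eta_z(\sigma)/\lambda .
\]
Thus $|\delta_z'(\sigma)|\le b_z'(\sigma+2\lambda)-b_z'(\sigma-2\lambda)+\eta_z(\sigma)/\lambda$. Integration yields, for $1/\lambda\le s_1\le s_2$,
\begin{equation}\label{eq:c3}
|\delta_z(s_2)-\delta_z(s_1)|\le4\lambda\,b_z'(s_2+2)+\frac1\lambda\int_{s_1}^{s_2}\eta_z(\sigma)\,d\sigma .
\end{equation}

\emph{Step 4: Moving along a normal of $\Sigma$.}
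Fix $\xi_0\in\Sigma'$, and let $\nu=\nabla\varrho(\xi_0)$ and $z=T\nu$ with $T$ large. Strong convexity of $\varrho$ on $\mathcal B$ gives $\ip\nu{\xi-\xi_0}\le-c|\xi-\xi_0|^2$ for $\xi\in\mathcal B$. For $F\in\{f,H\}$ we have $F^*\ge0$ and $\dom F^*\subseteq\mathcal B$, so
\[
F(z+x)-\ip{z+x}{\xi_0}=\sup_{\xi\in\mathcal B}\left[\ip{z+x}{\xi-\xi_0}-F^*(\xi)\right]
\]
lies between $-F^*(\xi_0)$ and $|x|^2/(4cT)$. At $x=0$ it tends to $-F^*(\xi_0)$ as $T\to\infty$, by lower semicontinuity of $F^*$. Consequently
\begin{equation}\label{eq:ray}
\delta_{T\nu}(0)\to H^*(\xi_0)-f^*(\xi_0)\in[-\infty,\infty).
\end{equation}
The same bounds give $b_z(s)-b_z(0)\le C(1+s^2/T)$. By convexity and \eqref{eq:c1},
\[
a_z'(s)+b_z'(s)\le C\left(s/T+T^{-1/2}\right),\qquad s>0,
\]
where $C$ may depend on $\xi_0$.

Fix $W>1$ and $0<\varepsilon<1$. We bound the change of $\delta_z$ on three intervals.
\begin{itemize}
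\item On $[0,1]$ it is $O(T^{-1/2})$.
\item On $[1,\varepsilon T]$ it is at most $C(\varepsilon+T^{-1/2}\log T)$, by \eqref{eq:eta} and \eqref{eq:c3} with $\lambda=1$.
\item On $[\varepsilon T,WT]$ it is at most $C\varepsilon+o(1)$, by \eqref{eq:small} and \eqref{eq:c3} with $\lambda=\varepsilon$.
\end{itemize}
Since $\varepsilon$ is arbitrary, $\delta_{T\nu}(WT)-\delta_{T\nu}(0)\to0$. Let $\nu'$ be the normal at a second point of $\Sigma'$. By \eqref{eq:c2}, $|\delta_{T\nu}(WT)-\delta_{T\nu'}(WT)|\le C/W$. Since $W$ is arbitrary, $\delta_{T\nu}(0)-\delta_{T\nu'}(0)\to0$.

Choose the second point to be a gradient of $f$, so that $f^*$ is finite there. By \eqref{eq:ray}, $H^*-f^*$ is a finite constant on $\Sigma'$. Both gradients lie in $\Sigma'$ almost everywhere, so $F(x)=\sup_{\xi\in\Sigma'}[\ip x\xi-F^*(\xi)]$ for $F\in\{f,H\}$. Hence $f-H$ is constant, and it vanishes at the origin.
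\end{IEEEproof}

Call a family of profiles \emph{closed} if it is preserved by the translations $H\mapsto H(z+\cdot)-H(z)$, by the dilations $H\mapsto H(s\,\cdot)/s$, and by locally uniform limits. Together with $H$, such a family contains $H_\infty$ and every directional derivative $H'(x;\cdot)$, which is the support function of $\partial H(x)$.

\begin{lem}\label{lem:nec}
Let $P$ be interior to an admissible $\Phi$, and suppose that $\sqrt n\,R^*_{b,n}(\Theta,\Phi)\to0$ along an infinite set $I$ of integers. Let $\mathcal H$ be a closed family of profiles at $P$, each obtained along a subsequence of $I$. Then $\Delta^2H\le0$ for every $H\in\mathcal H$.
\end{lem}
\begin{IEEEproof}
Choose priors $\pi_n$ within $1/n$ of optimal. By Lemma~\ref{lem:edge}, no member of $\mathcal H$ is the support function of a nondegenerate segment. So if $H\in\mathcal H$ and $\omega_H(x)>0$, then $\dim\partial H(x)\ge2$. For a convex function on $\R^m$, the set of such points has $\sigma$-finite $(m-2)$-dimensional Hausdorff measure \cite{AAC}, and it is empty if $m=1$. By \eqref{eq:ball} it is $\Delta H$-null. Thus $\int\omega_H\,d\Delta H=0$ for every $H\in\mathcal H$.

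Fix $H\in\mathcal H$, and pass to a subsequence on which $f_n$ also converges. Lemmas~\ref{lem:edge} and~\ref{lem:gain} give \eqref{eq:nonpos}, and Lemma~\ref{lem:rigid} gives $f=H$. Since $H^*(\nabla H(X))=\ip X{\nabla H(X)}-H(X)$, we have $\mathcal A=H-u_1+\Delta u_1$. Inequality \eqref{eq:nonpos} now reads $H-u_1+\frac12\Delta u_1\le0$. Applied to the dilations of $H$, it shows that \eqref{eq:bi} is nonpositive for every $\tau>0$. After division by $\tau^2$, \eqref{eq:bi} converges as a distribution to $\frac18\Delta^2H$ when $\tau\to0$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\pi_n$ be flat and let $\hat P=N/n$. Since $\psi_n$ is convex and $\psi_n(0)=0$, we have $\ip N{\nabla\psi_n(N)}\ge\psi_n(N)$. Therefore
\[
0\le n\int d_{\hat P}\,d\rho_N\le h(N)-\psi_n(N)=o(\sqrt n).
\]
It follows that, uniformly over all sources $P'$,
\begin{equation}\label{eq:flat}
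A_n=\E\left[h(P')-h(\hat P)+\ip{\hat P-P'}{\nabla\psi_n(N)}\right]+o(n^{-1/2}).
\end{equation}
This is $O(n^{-1/2})$, which proves the first assertion by \eqref{eq:split}.

(c)$\Rightarrow$(b): The worst-case regret is nonnegative because $\Theta\subseteq\Phi$. If (b) fails, then along a subsequence there are sources $P_n\to P\in\Phi$ with $\sqrt n\,R_n(P_n,\pi_n)\ge c>0$. Use the local setting with $\mu=0$. Flatness and the Lipschitz bounds give $f=H$. By \eqref{eq:flat}, $\sqrt n\,A_n\to H(0)-u_1(0)+\Delta u_1(0)$. By (c), $\Delta H$ is a superharmonic distribution, hence a locally integrable function \cite{AG}. So $\int\omega_H\,d\Delta H=0$, and Lemma~\ref{lem:gain} gives $\sqrt n\,M_n\to\frac12\Delta u_1(0)$. By \eqref{eq:bi} the limit of $\sqrt n\,R_n$ is nonpositive, a contradiction.

(b)$\Rightarrow$(a): Flat priors exist.

(a)$\Rightarrow$(c): The family of all profiles at $P$ is closed. A translation shifts $P_n$, a dilation replaces $n$ by $\lfloor n/s^2\rfloor$, and limits follow by a diagonal argument. Apply Lemma~\ref{lem:nec} with $I=\mathbb N$ and any $\Phi$ having $P$ in its interior.
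\end{IEEEproof}

\subsection{Rate Proofs}\label{app:rates}

We use Le Cam's two-point bound in the following form. Take two sources in a fixed compact subset of $\mathcal S$, at distance $O(n^{-1/2})$. Their $n$-sample laws have bounded divergence, so their overlap is at least some $c>0$. If every prediction has nonnegative losses under the two sources with sum at least $\varepsilon$, then one of the two risks is at least $c\varepsilon/2$. A connected class contains two points at distance $n^{-1/2}$ for large $n$. Pinsker's inequality then gives
\begin{equation}\label{eq:lecam}
R^*_{b,n}(\Theta,\Phi)\ge c/n\qquad\text{for connected }\Theta\text{ and large }n.
\end{equation}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:fast}}]
Let $\Theta$ be root-convex, $q^*\in K_P$ and $q\in\Theta$. Choose $r\in\Theta$ with $r\ge\sqrt{qq^*}$. Since $\ip P{\log r}\le h(P)$,
\begin{equation}\label{eq:growth}
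d_P(\log q)\ge2\ip P{\log r-\log\sqrt{qq^*}}\ge\min_yP(y)\sum_y\left(\sqrt{q(y)}-\sqrt{q^*(y)}\right)^2,
\end{equation}
where we used $\log a-\log b\ge a-b$ for $0<b\le a\le1$. So the projection is unique.

For the converse we argue in the spirit of \cite{ABB}. Let $\bar\ell$ be the midpoint of two elements of $L$, and let $\ell^j$ minimize $\sum_ye^{-j(\ell_y-\bar\ell_y)}$ over $\conv L$. By first-order optimality, $\ell^j$ maximizes a linear functional with positive coefficients over $\conv L$. Uniqueness of projections gives $\ell^j\in L$. The minimum is at most $k$, so $\ell^j\ge\bar\ell-(\log k)/j$ coordinatewise. Any limit point of $\ell^j$ lies in $L$ and dominates $\bar\ell$.

When projections are unique, the projection map is continuous from $\mathcal S$ onto $\Theta$. Thus $\Theta$ is connected and \eqref{eq:lecam} applies.

For the upper bound, let $2\alpha$ be the smallest letter probability in $\Phi$. The set $\mathcal D=L-[0,\infty)^k$ is closed and midpoint convex, hence convex. Draw $x$ uniformly from the shell $L-[0,1/(\alpha n)]^k$, and select measurably a point $\ell_x\in L$ with $0\le\ell_x-x\le1/(\alpha n)$. Let $\pi_n$ be the law of $\ell_x$.

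Suppose that $\min_y\hat P(y)\ge\alpha$, which fails with exponentially small probability. Consider the caps $\mathcal C_t=\{x\in\mathcal D:nd_{\hat P}(x)\le t\}$. A homothety about a maximizer gives $\operatorname{vol}\mathcal C_t\le t^k\operatorname{vol}\mathcal C_1$ for $t\ge1$. The cap $\mathcal C_1$ lies in the shell, because $x\le\ell\in L$ implies $\ip{\hat P}{\ell-x}\le d_{\hat P}(x)$. Also $0\le d_{\hat P}(x)-d_{\hat P}(\ell_x)\le1/(\alpha n)$. Therefore
\[
\pi_n\{nd_{\hat P}\le t\}\le(t+1/\alpha)^k\,\pi_n\{nd_{\hat P}\le1\}.
\]
The posterior is proportional to $e^{-nd_{\hat P}}d\pi_n$, so summing over integer $t$ gives $\int d_{\hat P}\,d\rho_N\le C/n$. By \eqref{eq:growth}, for $P\in\Phi$,
\[
d_P(\ell)\le d_{\hat P}(\ell)+\ip{P-\hat P}{\log q^*-\ell}\le d_{\hat P}(\ell)+C|P-\hat P|\sqrt{d_P(\ell)} .
\]
Hence $d_P\le2d_{\hat P}+C^2|P-\hat P|^2$, and $R_n\le A_n=O(1/n)$.
\end{IEEEproof}

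\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:slow}}]
Only the lower bound remains. Suppose that $\sqrt n\,R^*_{b,n}\to0$ along an infinite set $I$. Let $\mathcal H$ be the closure of the translates of $h_K$. Since $h_K$ is homogeneous, $\mathcal H$ is a closed family. Each translate is obtained along all $n$, from $P_n=P+Jz/\sqrt n$. So each member of $\mathcal H$ is obtained along a subsequence of $I$, and Lemma~\ref{lem:nec} applies.

Starting from $\conv K$, pass to a proper exposed face of positive dimension as long as one exists. Each step takes a directional derivative of the support function. We arrive at a face $F$ of dimension $j\ge1$ whose support function $h_F$ lies in $\mathcal H$, and all of whose proper exposed faces are points. Its relative boundary consists of extreme points of $\conv K$, and so lies in $K$. Since $K$ is a Lipschitz image of $K_P$, the assumption forces $j\le3$.

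After subtracting a linear function, we regard $h_F$ as a function on $\R^j$. It is homogeneous of degree one, it is not linear, and $\Delta^2h_F\le0$.

If $j\le2$, the nonnegative superharmonic function $\Delta h_F$ is constant \cite{AG}. Being homogeneous of degree $-1$, it is zero. Then $h_F$ is linear, a contradiction.

If $j=3$, the nonnegative measure $-\Delta^2h_F$ is homogeneous of degree $-3$. It gives the same mass to all balls centered at the origin, so it is a point mass there. In $\R^3$, $-\Delta^2|x|$ is also a point mass at the origin. Thus $h_F-a|x|$ is biharmonic for some $a\ge0$. It has linear growth, so it is affine. Hence $F$ is a Euclidean ball, and $K$ contains a circle.

On $K$ the vector $\ell$ is an affine function of $\xi$, because $\ip P\ell$ is constant there. Along the circle, normalization therefore reads
\[
\sum_yc_y\exp\left(\alpha_y\zeta+\bar\alpha_y/\zeta\right)=1,\qquad|\zeta|=1,
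\]
with $c_y>0$ and complex numbers $\alpha_y$ that are not all zero. The identity extends analytically to all $\zeta\ne0$. Let $\alpha$ be one of the $\alpha_y$ of largest modulus, set $\zeta=s\bar\alpha$, and let $s\to\infty$. The terms with $\alpha_y=\alpha$ are positive and grow like $e^{s|\alpha|^2}$. All other terms are exponentially smaller. This contradicts the identity.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:modes}}]
It suffices to find a source for which $\conv K$ is a nondegenerate segment or has one as an exposed face. As in the previous proof, the support function of that segment is then a profile along a subsequence of any infinite set of integers, and Lemma~\ref{lem:edge} gives $\liminf\sqrt n\,R^*_{b,n}>0$.

(a) Let $q_0$ minimize $D(P\|\cdot)$ on an open neighborhood $O$ in $\Theta$, but not globally. Let $P_s=(1-s)P+sq_0$. For $s>0$, the point $q_0$ is the only minimizer of $D(P_s\|\cdot)$ on $O$. Let $s\in(0,1]$ be the least value for which $q_0\in K_{P_s}$. For smaller values all projections lie outside $O$, so by compactness $K_{P_s}$ also has a point outside $O$.

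For the source $P_s$, the set $K$ thus has an isolated point $\xi_0$ and other points. By strict convexity of $\mathcal B$, a hyperplane strictly separates $\xi_0$ from the compact set $K\setminus\{\xi_0\}$. The convex cone generated by $K-\xi_0$ therefore has a compact base. An exposed point of this base gives an exposed ray, which meets $\conv K-\xi_0$ in the required segment.

(b) Restrict to sources supported on the $k$ distinct sample points. Let $L\subset\R^k$ be the set of vectors of log-densities at these points, and let $P$ be the empirical distribution. The map $J^\top$ is injective on $\{\ip P\ell=h(P)\}$. So $\conv K$ is a polytope with at least two vertices, and it has an edge. Neither \eqref{eq:split} nor Lemma~\ref{lem:edge} requires normalization.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:sphere}}]
Use the coordinates at $P=U$. Then $K=\Sigma=J^\top L$, and $h(U+J\beta)=h(U)+h_K(\beta)$ for all $\beta$.

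Consider the sources $U\pm Jv/\sqrt n$ with $|v|=1$. The two regrets of any member of $\Theta$ are nonnegative and sum to $(h_K(v)+h_K(-v))/\sqrt n$. Le Cam's bound proves the last assertion. The class is connected, so \eqref{eq:lecam} holds. It remains to prove the upper bound.

In terms of $\xi$, the divergence $D(U\|q)$ is analytic and equals $|\xi|^2/2+O(|\xi|^3)$. By the implicit function theorem, $h_K(x)/\sqrt{2\epsilon}\to|x|$ in $C^4$ near the unit sphere as $\epsilon\to0$. For a covariance matrix $V$ let $\Delta_V=\tr(V\nabla^2)$. By \eqref{eq:norm} and homogeneity,
\begin{equation}\label{eq:neg}
\Delta_V^2h_K\le0
\end{equation}
away from the origin, for small $\epsilon$ and all $V$ near $I$. Since $m\ge4$, the derivatives of $h_K$ up to order four are locally integrable, and \eqref{eq:neg} holds on $\R^m$ as a distribution.

Let the prior be the normalized surface measure on $\Sigma$, and let $\Psi(x)=\log\int e^{\ip x\xi}d\pi$. The surface is smooth and positively curved. Laplace's method, applied through the Morse lemma with parameters, gives
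\[
e^{\Psi(x)}=e^{h_K(x)}\,|x|^{-(m-1)/2}\,a(x/|x|,1/|x|),\qquad|x|\ge1,
\]
with $a$ smooth and positive on $S^{m-1}\times[0,1]$. Hence $|\nabla^i(\Psi-h_K)(x)|\le C|x|^{-i}$ and $|\nabla^i\Psi(x)|\le C(1+|x|)^{1-i}$ for $i=1,2,3$ and $x\ne0$.

Let the source be $U+J\beta\in\Phi$. Write $N=nU+JS$ and $e_Y=U+JZ$. The bounded vector $Z$ has mean $\beta$ and a covariance $V$ that tends to $I$ as $\beta\to0$. Given $S$, the regret is $h_K(\beta)-\E[\Psi(S+Z)-\Psi(S)|S]$. By Taylor's formula and the derivative bounds, it equals $\phi(x)+O(e(x))$ for every $x\ne0$ in the lattice cell of $S$, where
\[
\phi(x)=h_K(\beta)-\ip\beta{\nabla h_K(x)}-\tfrac12\Delta_Vh_K(x),\qquad e(x)=\frac{|\beta|}{|x|}+\frac1{|x|^2}.
\]
By homogeneity, $|\phi(x)|\le C|x/n-\beta|+C/|x|$. Against any weight $n^{-m/2}e^{-c|x-n\beta|^2/n}$, the integral of $e$ is $O(1/n)$ and that of $|\phi|$ is $O(n^{-1/2})$, uniformly in $\beta$. So \eqref{eq:llt} gives
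\[
R_n=\E\,\phi\big(n\beta+(nV)^{1/2}G\big)+O(1/n).
\]
Put $\tau=1/n$ and $u_s(\beta)=\E h_K(\beta+(sV)^{1/2}G)$. By homogeneity and Gaussian integration by parts, the expectation above equals
\[
h_K(\beta)-u_\tau(\beta)+\frac\tau2\Delta_Vu_\tau(\beta)=\frac14\int_0^\tau s\,\Delta_V^2u_s(\beta)\,ds .
\]
For $\beta$ in a fixed neighborhood of the origin this is nonpositive, by \eqref{eq:neg}. Outside that neighborhood it is at most $O(1/n)$, because $h_K\le u_\tau$ and $\Delta_Vu_\tau(\beta)\le C/|\beta|$.
\end{IEEEproof}

\end{document}
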